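# Minimax-Optimal Sequential Data Augmentation for Dependent User Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative recommender is trained on targets selected from user histories, and this selection determines how far the training targets are from future ones. Lee et al. bounded this distance in total variation for the Last-Target, Multi-Target and Slide-Window strategies. They assumed independent items and histories of equal length, and they left lower bounds open.

We remove both assumptions and determine, up to universal constants, the smallest distance that any procedure can guarantee. The result covers all history lengths, every monotone drift profile, and every monotone decay of correlations, including non-summable decay. A simple strategy, Capped-Window, attains the optimum. The matching lower bound comes from a random partition that compresses a correlated history into its effective number of independent draws. We also give tight bounds for the three standard strategies. For $m$ users with at most $L$ targets each, we show that the best configuration of the GenPAS family loses a worst-case factor $\Theta((L\log(mL))^{1/4})$ on independent items. Finally, we give a selection rule that attains the optimal rate without knowing the drift or the correlations, provided the numbers of users and items are not too small.

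## 1 Introduction

Generative recommendation (GR) predicts a user's next item from the items that preceded it. Before training, one must decide which positions of each history serve as targets and how heavily each is weighted. Older positions supply more data, but they may reflect preferences that have since changed.

Lee et al. [1] studied this choice and introduced GenPAS, a three-parameter family of sampling strategies. For $m$ users, $d$ items and histories of length $n$, their Theorem 1 bounds the total variation (TV) distance between the training and test target distributions by a drift term plus $O(d\sqrt{\log d/N})$. Here $N=m$ for Last-Target, and $N=mn$ for Multi-Target and Slide-Window.

That theorem assumes that the items within a history are independent, in which case a history carries no information about the next item. It also assumes equal lengths, in which case the user-weighting parameter of GenPAS has no effect. Sharper results on drifting distributions exist [2, 3], but they also require independence. For dependent data, Brock and Nagler [4] prove upper bounds and a lower bound in one block model. They observe that the hardest dependence structure under a given correlation budget is unclear in general. We therefore ask: *when histories are dependent, drifting and of unequal length, how close can the training targets be brought to the test distribution, and which strategy gets there?*

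Our contributions are the following.

- **Optimal Rate.** Our main result, Theorem 2, gives the minimax rate for all lengths, drift profiles and correlation profiles. It holds in the worst case and also locally around a given popularity distribution.
- **Tight Analysis of Existing Strategies.** Theorem 1 extends the bounds of [1] to dependent histories, sharpens them, and supplies matching lower bounds. Theorem 3 determines how much GenPAS can lose against the optimum.
- **Data-Driven Selection.** Theorem 4 chooses the window and the user weights from the training histories alone.

## 2 Preliminaries

This section fixes the data model and expresses augmentation strategies as weights. The symbols $c,C$ and all implied constants are universal unless stated otherwise.

### 2.1 Problem Setup

Let $\mathcal I$ be a set of $d\ge2$ items. Each user $u\in\{1,\dots,m\}$ has a history of $L_u+1\ge 2$ items, all but the first of which are candidate targets. We index these by *lag* as $Y_{u,1},\dots,Y_{u,L_u}$, with $Y_{u,1}$ the most recent. Lengths are fixed or conditioned upon, and $L=\max_uL_u$. Let $p_{u,j}$ be the law of $Y_{u,j}$, and let $q$ be the test target distribution. We write $\|x\|=\frac12\sum_y|x(y)|$, so that $\mathrm{TV}(p,q)=\|p-q\|$.

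**Assumption 1 (Independent Users).** The histories of different users are independent.

**Assumption 2 (Correlation Profile).** For a sequence $1=\rho(0)\ge\rho(1)\ge\dots\ge0$, all $u,j,k$ and all real functions $f,g$,
$$|\mathrm{Cov}(f(Y_{u,j}),g(Y_{u,k}))|\le\rho(|j-k|)\sqrt{\mathrm{Var}f(Y_{u,j})\,\mathrm{Var}\,g(Y_{u,k})}.$$

**Assumption 3 (Drift Profile).** For a sequence $0=\Delta_0\le\Delta_1\le\dots\le\Delta_L\le1$ and all $u,j$, we have $\mathrm{TV}(p_{u,j},q)\le\Delta_j$.

Every population satisfies Assumptions 2 and 3 for some profiles, so they only name its parameters.

**Effective Length.** Put $\nu(0)=0$ and
$$\nu(\ell)=\frac{\ell}{\sum_{h=0}^{\ell-1}\rho(h)}.$$
Then $\nu(1)=1$, $\nu$ is nondecreasing, and $\nu(\ell)/\ell$ is nonincreasing. Some examples follow.

| Dependence | $\rho(h)$ for $h\ge1$ | Order of $\nu(\ell)$ |
|---|---|---|
| Independent items | $0$ | $\ell$ |
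| Short memory | $\theta^h$ | $1+(1-\theta)\ell$ |
| Long memory, fixed $\kappa\in(0,1)$ | $(1+h)^{-\kappa}$ | $\ell^\kappa$ |
| Persistent taste | $\theta$ | $\min(\ell,1/\theta)$ |
| Unrestricted | $1$ | $1$ |

**Catalog Complexity.** Following Berend and Kontorovich [5], let
$$\Lambda_N(q)=\sum_y\min\Big\{q(y),\sqrt{q(y)/N}\Big\},\qquad\Lambda_0(q)=1.$$
We have $\Lambda_N(q)\le\min\{1,\sqrt{d/N}\}$, with equality for uniform $q$.

### 2.2 Training Data Construction

A *strategy* is a deterministic array of weights $w_{u,j}\ge0$ summing to one. Its training target distribution is
$$\hat p_w=\sum_{u,j}w_{u,j}\,e_{Y_{u,j}},$$
where $e_y$ is the point mass at $y$. GenPAS [1] uses
$$w_{u,j}=\frac{L_u^\alpha}{\sum_vL_v^\alpha}\cdot\frac{(L_u+1-j)^\beta}{\sum_{k=1}^{L_u}k^\beta},$$
with infinite exponents understood as limits. Its third parameter affects only the inputs. Last-Target (LT), Multi-Target (MT) and Slide-Window (SW) correspond to $(\alpha,\beta)=(0,\infty)$, $(1,0)$ and $(2,1)$.

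## 3 Analysis of Existing Strategies under Dependence

We begin with the equal-length setting of [1], without independence between items.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, all histories have length $n\ge2$, and the item at position $k$ has a law within TV distance $\delta_k\le1$ of $q$. Let $N=m\,\nu(n-1)$. Then*
$$\begin{aligned}
\mathbb E\,\mathrm{TV}(\hat p_{\rm LT},q)&\le2\delta_n+\Lambda_m(q),\\
\mathbb E\,\mathrm{TV}(\hat p_{\rm MT},q)&\le\frac2{n-1}\sum_{k=2}^n\delta_k+\Lambda_N(q),\\
\mathbb E\,\mathrm{TV}(\hat p_{\rm SW},q)&\le\frac4{n(n-1)}\sum_{k=2}^n(k-1)\delta_k+\Lambda_N(q).
\end{aligned}$$
*For all $m,n,d,\rho$ and $(\delta_k)$, the supremum of each left side over such populations is at least $c$ times the corresponding right side evaluated at uniform $q$.*

The proof is in Appendix A. By Markov's inequality, the same orders hold with probability $0.99$.

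For independent items, $N=m(n-1)$, and the sampling term improves on [1] by a factor of order at least $\sqrt{d\log d}$. That gain follows from a standard variance calculation. The new content is that $m\nu(n-1)$ is the correct sample size for every correlation profile. For example, under persistent taste, histories longer than $1/\theta$ bring no further improvement in the order of the worst-case sampling error.

## 4 Capped-Window: An Optimal Augmentation Strategy

We now allow arbitrary lengths and compare against all procedures, including those that do not reweight targets.

### 4.1 The Optimal Rate

For a window $r$, let $\ell_u=\min(L_u,r)$ and
$$N_r=\sum_u\nu(\ell_u).$$
For $r\ge1$, **Capped-Window**, written $\mathrm{CW}(r)$, samples user $u$ with probability $\nu(\ell_u)/N_r$. It then samples one of that user's last $\ell_u$ targets uniformly. Define
$$R(q)=\min_{0\le r\le L}\{\Delta_r+\Lambda_{N_r}(q)\}.$$
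Its largest value, attained at uniform $q$, is
$$R^*=\min\Big\{1,\ \min_{1\le r\le L}\big(\Delta_r+\sqrt{d/N_r}\big)\Big\}.$$

**Theorem 2 (Main Result).** *Fix any lengths and any profiles $\rho$ and $\Delta$.*

*(a) Under Assumptions 1–3, for every $1\le r\le L$,*
$$\mathbb E\,\mathrm{TV}(\hat p_{\mathrm{CW}(r)},q)\le2\Delta_r+\Lambda_{N_r}(q).$$

*(b) Let $\pi$ be a distribution with $\max_y\pi(y)\le\frac12$. Let $\hat q$ be any randomized function of the candidate targets, which may depend on $\pi$, $\rho$ and $\Delta$. There is a population satisfying Assumptions 1–3, with $\pi/2\le q\le3\pi/2$, for which*
$$\mathbb P\Big(\mathrm{TV}(\hat q,q)\ge\frac{R(\pi)}{1792}\Big)\ge\frac17.$$

*Hence the minimax expected error is $\Theta(R(\pi))$ over populations with $\pi/2\le q\le3\pi/2$, and $\Theta(R^*)$ when $q$ is unrestricted. Capped-Window attains both rates.*

The proof is in Appendix B. For one user with independent items, $R^*$ is the known rate of [2, 3]. For a new example, take equal lengths, $\Delta_j=\min(1,\varepsilon j)$, and long memory with fixed exponent $\kappa$. Then
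$$R^*\asymp_\kappa\big(\varepsilon^\kappa d/m\big)^{1/(2+\kappa)},$$
provided this value is at most one and the window $(d/(m\varepsilon^2))^{1/(2+\kappa)}$ lies in $[1,L]$.

The difficulty lies in part (b). A large variance for the empirical distribution does not rule out a better estimator. For example, if users repeat items in runs, an estimator can discard the repetitions. Repeating an item over contiguous blocks, as in [4], cannot give the result either. A random partition of $\ell$ positions into intervals that joins neighbors with probability at most $\rho(1)$ has at least $(1-\rho(1))\ell$ blocks on average, whereas $\nu(\ell)$ may be $o(\ell)$. We use scattered blocks, namely the cosets of a random binary subspace.

### 4.2 The Cost of Power-Law Sampling

For large $\beta$, GenPAS concentrates on roughly the last $L_u/\beta$ targets of each user. A single $\beta$ therefore cannot give the same window to users of very different lengths. The next result, proved in Appendix C, measures the resulting loss.

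**Theorem 3.** *Let $\rho(h)=0$ for $h\ge1$, and put $\lambda=\ln(3mL)$.*

*(a) For all lengths and every drift profile, some GenPAS configuration has expected error at most $C(L\lambda)^{1/4}R^*$ on every population satisfying Assumptions 1–3.*

*(b) Whenever $L\ge4\ln(dL)$, there are a drift profile and a population obeying it, with independent items and $m\le3d^5L^8$ users, on which every GenPAS configuration has expected error at least $c(L\lambda)^{1/4}R^*$.*

Part (b) applies even if the exponents are chosen with full knowledge of the population.

### 4.3 Selecting a Strategy from Data

Capped-Window needs $\rho$ for its user weights and $\Delta$ for its window. We avoid both by measuring sampling error through the variation between users.

Let $\mathcal W$ be a finite family of strategies, let $\eta\in(0,1)$, and put $t=\ln(5|\mathcal W|/\eta)$. For $w\in\mathcal W$, let $r(w)$ be the largest lag with positive weight, and set
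$$X_u=\sum_jw_{u,j}e_{Y_{u,j}},\qquad a_u=\sum_jw_{u,j},\qquad a_w=\max_ua_u.$$
For an array $x=(x_u)$ of vectors in $\mathbb R^{\mathcal I}$, write $x_u(A)=\sum_{y\in A}x_u(y)$ and define
$$G(x)=\frac12\sum_y\Big(\sum_ux_u(y)^2\Big)^{1/2},\qquad H(x)=\max_{A\subseteq\mathcal I}\sum_ux_u(A)^2,\qquad F=G+\sqrt{tH}.$$
The rule has two steps.

1. **Error estimation.** For each $w$, form the residuals $\hat D_u=X_u-a_u\hat p_w$ and set $\Gamma_w=16F(\hat D)+1024\,a_wt$.
2. **Window comparison.** Choose $\hat w$ to minimize
$$\mathrm{crit}(w)=\Gamma_w+\max_{v\in\mathcal W:\ r(v)\le r(w)}\big[\mathrm{TV}(\hat p_w,\hat p_v)-\Gamma_v\big]_+.$$

The *dyadic family* has one strategy for each $J\ge0$ with $2^J\le L$ and each sequence $g_0,\dots,g_J$ with $g_0=1$ and $g_{i+1}/g_i\in\{1,2\}$. With $\ell_u=\min(L_u,2^J)$, this strategy gives user $u$ a weight proportional to $g_{\lfloor\log_2\ell_u\rfloor}$, spread evenly over the last $\ell_u$ targets. The family has fewer than $2L$ members.

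**Theorem 4.** *Suppose Assumptions 1–3 hold. Let $V_w=\mathbb E\|\hat p_w-\mathbb E\hat p_w\|$ and $\sigma_w^2=\max_A\mathrm{Var}\,\hat p_w(A)$. With probability at least $1-\eta$,*
$$\mathrm{TV}(\hat p_{\hat w},q)\le C\min_{w\in\mathcal W}\big\{\Delta_{r(w)}+V_w+\sigma_w\sqrt t+a_wt\big\}.\tag{1}$$
*For the dyadic family, $t\le\ln(10L/\eta)$, and (1) implies*
$$\mathrm{TV}(\hat p_{\hat w},q)\le C\min_{1\le r\le L}\Big\{\Delta_r+\Lambda_{N_r}(q)+\sqrt{\frac t{N_r}}+\frac{t\,\nu(r)}{N_r}\Big\}.\tag{2}$$
*In particular, the error is $O(R^*)$ if $d\ge t$ and $dm\ge t^2L^2$. For equal lengths, $d\ge t$ and $dm\ge t^2L$ suffice.*

Appendix D proves the theorem and shows that the last term of (1) cannot be deleted.

Each residual has total mass zero, so $H(\hat D)$ is the maximum of a positive semidefinite quadratic form over sign vectors. Its semidefinite relaxation overestimates it by a factor of at most $\pi/2$ [6]. Using the relaxation changes only $C$ and makes the rule run in polynomial time.

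## 5 Related Work

**Augmentation and Drift.** The problem and the GenPAS family come from Lee et al. [1]. Mazzetto and Upfal [2] found the minimax rate for one independent stream under regular drift. Our lower bound borrows their idea of making old observations uninformative within an Assouad construction. Mazzetto [3] obtained an adaptive bound in terms of $\Lambda$, building on the empirical bounds of Cohen, Kontorovich and Wolfer [7]. Theorem 4 additionally handles unknown dependence and chooses user weights. It needs many users, so it does not replace [3] for a single independent stream.

**Dependent Data.** Kontorovich and Weiss [8] proved $\Lambda$-type upper bounds for geometrically ergodic Markov and hidden Markov chains. Our upper bounds use the same itemwise variance argument. Assumption 2 bounds the pairwise coefficient used by Brock and Nagler [4]. Their results concern general weighted risk minimization and involve the sum of these coefficients together with $\beta$-mixing. For TV estimation under a pairwise correlation profile, Theorem 2 identifies a hardest dependence structure up to constants. We know of no earlier matching bound for arbitrary profiles, even without drift.

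**Techniques.** Inverse-variance weighting is classical, and Cummings et al. [9] study it for heterogeneous users. Hammond and Sheffield [10] generate power-law memory by labeling the blocks of a random partition. Our partition is a multiscale variant of random linear hashing [11], designed to fit any profile with few blocks. The selection rule follows the comparison principle of Goldenshluger and Lepski [12], and $G(\hat D)$ is built from cluster-robust standard errors [13].

## 6 Conclusions and Future Directions

We determined the optimal distance between training and test target distributions for dependent, drifting histories of unequal length. It is attained by keeping a common window of recent targets and weighting each user by effective length. Both choices can be learned from data under the size conditions of Theorem 4.

Like the theorem of [1], these results concern target distributions. We have not run experiments, and the bounds do not by themselves guarantee ranking accuracy. It remains open to relate them to the risk of a trained recommender, and to find the smallest population size that permits adaptation at no cost in rate.

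## Appendix A: General Weights and Proof of Theorem 1

Fix a strategy $w$ and use the notation of Section 4.3, dropping the subscript $w$ when it is clear. Put
$$D_u=X_u-\mathbb EX_u,\quad S=\sum_uD_u,\quad\bar p=\mathbb E\hat p,\quad B=\|\bar p-q\|,\quad T=\|\hat p-q\|.$$
The $D_u$ are independent and centered, have total mass zero, and satisfy $\|D_u\|\le a$. Any vector $x$ of total mass zero satisfies $\|x\|=\max_Ax(A)=\max_A|x(A)|$. Define $K=K_w$ by
$$\frac1K=\max_{u,j}\sum_kw_{u,k}\,\rho(|j-k|).$$

**Proposition 5.** *Under Assumptions 1 and 2:*

1. *$(B+V)/3\le\mathbb ET\le B+V$.*
2. *$B\le\sum_{u,j}w_{u,j}\mathrm{TV}(p_{u,j},q)$, $\ V\le B+\Lambda_{4K}(q)$, and $\sigma^2\le1/K$.*
3. *For every $t>0$, with probability at least $1-e^{-t}$, $\ \|S\|\le2V+\sigma\sqrt{2t}+4at$.*

*Proof.* Jensen's inequality gives $B\le\mathbb ET$. The triangle inequality gives $V\le\mathbb ET+B$ and $\mathbb ET\le B+V$. This proves part 1.

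The bound on $B$ follows from convexity. For any set $A$, Assumption 2 and the AM–GM inequality give
$$\mathrm{Var}\,\hat p(A)\le\sum_{u,j,k}w_{u,j}w_{u,k}\,\rho(|j-k|)\,\frac{p_{u,j}(A)+p_{u,k}(A)}2\le\frac{\bar p(A)}K.$$
This bounds $\sigma^2$. It also gives $\mathbb E|S(y)|\le\min\{2\bar p(y),\sqrt{\bar p(y)/K}\}$, so $V\le\Lambda_{4K}(\bar p)$. The function $x\mapsto\min\{x,\sqrt{x/N}\}$ is nondecreasing and 1-Lipschitz. Therefore
$$\Lambda_N(\bar p)\le\Lambda_N(q)+\sum_y(\bar p(y)-q(y))_+=\Lambda_N(q)+B,$$
which proves part 2.

For part 3 we use the inequality of Klein and Rio [14, Theorem 1.1]. It concerns the supremum $Z$ of a finite family of sums of centered functions of independent variables. If the summands are bounded in absolute value by $a$ and each sum has variance at most $\sigma^2$, then
$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2(\sigma^2+2a\mathbb EZ)+3ax}\Big).$$
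Take $Z=\max_AS(A)=\|S\|$. With probability at least $1-e^{-t}$, we get $Z\le V+\sqrt{2t(\sigma^2+2aV)}+3at$. Now use $2\sqrt{atV}\le V+at$. ∎

For independent items, $\sum_y\mathrm{Var}\,\hat p(y)\le\sum w_{u,j}^2$. Cauchy–Schwarz then also gives $V\le\frac12(d\sum w_{u,j}^2)^{1/2}$, which sharpens the general-$\beta$ bound in [1, Theorem 2].

We will repeatedly use a consequence of the monotonicity of $\rho$: for every $j$,
$$\sum_{k=1}^\ell\rho(|j-k|)\le\frac{2\ell}{\nu(\ell)}.\tag{3}$$

**Proof of Theorem 1.** Proposition 5 gives $\mathbb ET\le2B+\Lambda_{4K}(q)$. For LT, $K=m$. For MT and SW, every weight is at most $2/(m(n-1))$, so (3) gives $4K\ge N$. The upper bounds follow.

For tightness, it suffices to attain each of the two terms separately. First take $q=e_1$ and independent items with laws $(1-\delta_k)e_1+\delta_ke_2$. Then $\mathbb ET$ equals the weighted average of the $\delta_k$.

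For the sampling term of MT and SW, apply Theorem 2(b) with zero drift and uniform $\pi$. For LT, apply it with one target per user and fill the earlier positions with independent draws from $q$. ∎

## Appendix B: Proof of Theorem 2

**Upper Bound.** For $\mathrm{CW}(r)$ we have $B\le\Delta_r$. Its nonzero weights are $\nu(\ell_u)/(\ell_uN_r)$, so (3) gives $K\ge N_r/2$. Proposition 5 proves part (a).

The lower bound rests on the following construction.

**Lemma 6 (Few Blocks with Prescribed Collisions).** *For every profile $\rho$ and every $\ell\ge1$, there is a random partition of $\ell$ consecutive integers such that:*

1. *it always has at most $24\,\nu(\ell)$ blocks;*
2. *any $j$ and $k$ share a block with probability at most $\rho(|j-k|)$.*

*Proof.* Choose $J$ with $\ell\le2^J<2\ell$. Identify $\{0,\dots,2^J-1\}$ with $\mathbb F_2^J$ through binary expansion, numbering the bits from $0$. We partition this set and then restrict the partition to $\{0,\dots,\ell-1\}$.

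*Construction.* Put
$$\rho_i=\rho(2^{i+1}-1),\qquad s_i=1+\frac13\sum_{h<i}2^h\rho_h.$$
Monotonicity gives $2^i\rho_i\le1+\sum_{h<i}2^h\rho_h$, so $s_i\le s_{i+1}\le2s_i$.

Draw $U$ uniformly from $[0,1)$ and set $b_i=\lfloor U+\log_2s_i\rfloor$. Then
$$b_0=0,\qquad b_{i+1}-b_i\in\{0,1\},\qquad s_i/2\le2^{b_i}\le2s_i.$$
Call a level $i<J$ *active* if $b_{i+1}=b_i+1$. Since $\mathbb Eb_i=\log_2s_i$,
$$\mathbb P(i\text{ is active})=\log_2\frac{s_{i+1}}{s_i}\le\frac{2^i\rho_i}{3s_i\ln2}.\tag{4}$$

For each active $i$, independently draw a vector $v_i$ whose bit $i$ is one, whose higher bits are zero, and whose $i$ lower bits are uniform. These vectors are linearly independent. Let $\mathcal C$ be their span, and take the cosets of $\mathcal C$ as the blocks.

*Collisions.* Let $j\ne k$, and let $i$ be the highest nonzero bit of $x=j\oplus k$. Then $|j-k|\le2^{i+1}-1$.

The vector $x$ lies in $\mathcal C$ exactly when $i$ is active and $x\oplus v_i$ lies in the span of the generators below level $i$. That span has $2^{b_i}$ elements, all supported on the lower $i$ bits. Given $U$ and the lower generators, $x\oplus v_i$ is uniform among the $2^i$ vectors supported on those bits. By (4),
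$$\mathbb P(x\in\mathcal C)=\mathbb E\big[\mathbf 1\{i\text{ active}\}\,2^{b_i-i}\big]\le\frac2{3\ln2}\,\rho_i\le\rho_i\le\rho(|j-k|).$$

*Number of blocks.* For $i\ge1$ and $2^i\le h<2^{i+1}$, we have $\rho(h)\le\rho_{i-1}$. Hence
$$\frac{\ell}{\nu(\ell)}\le\sum_{h<2^J}\rho(h)\le2+\sum_{i=1}^{J-1}2^i\rho_{i-1}\le2+6(s_J-1)\le6s_J.$$
The number of cosets is therefore $2^{J-b_J}\le4\ell/s_J\le24\,\nu(\ell)$. ∎

**Choice of Window.** Write $R=R(\pi)$, which is positive. Let $r$ be the largest index in $\{0,\dots,L\}$ with $\Delta_r<R/2$. By this choice and the definition of $R$,
$$\Lambda_{N_r}(\pi)\ge R/2,\qquad\Delta_j\ge R/2\quad\text{for }j>r.\tag{5}$$

**Test Distributions.** Order the items so that $\pi_1\ge\pi_2\ge\cdots$. Let $\phi(x)=\min\{x,\sqrt{x/N_r}\}$, with $\phi(x)=x$ if $r=0$. This function is nondecreasing and subadditive. Since $\pi_1\le\sum_{y\ge2}\pi_y$,
$$\Lambda_{N_r}(\pi)\le2\sum_{y\ge2}\phi(\pi_y)\le4\sum_{i\le d/2}\phi(\pi_{2i}).$$
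By (5), there is $s\le1/28$ such that the numbers $\theta_i=s\,\phi(\pi_{2i})$ sum to $\epsilon:=R/224$. Discard the indices with $\pi_{2i}=0$. For a sign vector $\tau$, set
$$q_\tau(2i-1)=\pi_{2i-1}+\tau_i\theta_i,\qquad q_\tau(2i)=\pi_{2i}-\tau_i\theta_i,$$
and leave all other coordinates equal to those of $\pi$. Then $\pi/2\le q_\tau\le3\pi/2$ and $\mathrm{TV}(q_\tau,\pi)=\epsilon$.

**Populations.** Define $P_\tau$, with test distribution $q_\tau$, independently for each user as follows.

- If $r\ge1$, partition the lags $1,\dots,\min(L_u,r)$ by Lemma 6.
- For each block, draw one independent item from $q_\tau$ and place it at every lag in that block.
- Fill the lags above $r$ with independent draws from $\pi$.

Lags up to $r$ have law $q_\tau$, and the others have drift $\epsilon\le R/2$. Thus Assumption 3 holds by (5). For lags $j,k\le r$,
$$\mathrm{Cov}(f(Y_{u,j}),g(Y_{u,k}))=\mathbb P(j,k\text{ share a block})\,\mathrm{Cov}_{q_\tau}(f,g).$$
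All other pairs of distinct lags are independent. Thus Assumption 2 holds by Lemma 6 and Cauchy–Schwarz.

**Information Bound.** By Lemma 6, the whole dataset can be generated from $\lfloor24N_r\rfloor$ independent draws from $q_\tau$ and auxiliary randomness whose law does not depend on $\tau$. Suppose $\tau$ and $\tau'$ differ only in coordinate $i$. Data processing and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P_\tau\|P_{\tau'})\le24N_r\,\chi^2(q_\tau\|q_{\tau'})\le24N_r\frac{16\theta_i^2}{\pi_{2i}}\le384s^2\le\frac12.$$
Pinsker's inequality yields $\mathrm{TV}(P_\tau,P_{\tau'})\le1/2$. So if $\tau$ is uniformly random, every estimator of $\tau_i$ errs with probability at least $1/4$.

**Conclusion.** Given $\hat q$, let $\hat\tau_i$ be the sign of
$$(\hat q(2i-1)-\pi_{2i-1})-(\hat q(2i)-\pi_{2i}),$$
with ties broken arbitrarily. The same expression for $q_\tau$ equals $2\tau_i\theta_i$. Therefore
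$$\mathrm{TV}(\hat q,q_\tau)\ge Z:=\sum_i\theta_i\mathbf 1\{\hat\tau_i\ne\tau_i\}.$$
Under uniform $\tau$, we have $0\le Z\le\epsilon$ and $\mathbb EZ\ge\epsilon/4$. Hence $\mathbb P(Z\ge\epsilon/8)\ge1/7$, and some fixed $\tau$ satisfies the same inequality. Since $\epsilon/8=R/1792$, this proves (b).

For the final assertions, use the window that minimizes $R(\pi)$ or $R^*$. If that window is $0$, the rate is $1$ and any window will do. In the local case $\Lambda_N(q)\le\frac32\Lambda_N(\pi)$. In the unrestricted case $\Lambda_N(q)\le\sqrt{d/N}$, and we take $\pi$ uniform in (b). ∎

## Appendix C: Proof of Theorem 3

Let $\beta\ge0$, and consider a user with $\ell$ targets. For an integer $g\ge1$, the fraction of that user's GenPAS weight on lags above $g$ satisfies
$$\frac{\sum_{k\le\ell-g}k^\beta}{\sum_{k\le\ell}k^\beta}\le e^{-\beta g/\ell}.\tag{6}$$
Indeed, $k\le(1-g/\ell)(k+g)$ for $1\le k\le\ell-g$.

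**Part (a).** We may assume $R^*<1$. Let $r\ge1$ attain $R^*$. Here $1/K=\max w_{u,j}$, so Proposition 5 gives
$$\mathbb ET\le2B+\sqrt{d\max w_{u,j}}.$$
Since $N_r\le mr$, LT has expected error at most $2\sqrt r\,R^*$.

Next take $\alpha=1$ and $\beta=\lambda L/r$. By (6), $B\le\Delta_r+e^{-\lambda}$, and $e^{-\lambda}\le(mL)^{-1/2}\le R^*$. Since $\sum_{k\le\ell}k^\beta\ge\ell^{\beta+1}/(\beta+1)$, every weight is at most
$$\frac{\beta+1}{\sum_uL_u}\le\frac{\beta+1}{N_r}.$$
The expected error is thus at most $4\sqrt{1+\lambda L/r}\,R^*$. Use LT if $r\le\sqrt{L\lambda}$, and this configuration otherwise.

**Part (b).** Put $\ell=\lfloor\sqrt{L\ln(dL)}\rfloor$ and $M=d^5L^8$. The hypothesis implies $\sqrt L\le\ell\le L/2$. Take three groups of users:

- $M$ short users with one target;
- $M$ medium users with $\ell$ targets;
- $M\ell/L$ long users with $L$ targets.

Let $q$ be uniform. Targets at lags up to $\ell$ are independent draws from $q$, and all older targets equal item $1$. Set $\Delta_j=\mathbf 1\{j>\ell\}$. Then $m\le3M$, $\lambda\le9\ln(dL)$, and $R^*\le\sqrt{d/(M\ell)}$. It suffices to prove $\mathbb ET\ge c\sqrt{d/M}$ for every $(\alpha,\beta)$.

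*Case 1: $\alpha\ge0$ and $\beta\le\ell$.* The long users receive at least their share of the population as weight, which is at least $1/(3L)$. The fraction of their weight on lags above $\ell$ is nonincreasing in $\beta$. Evaluating at $\beta=\ell$ shows that this fraction is at least
$$\frac{(L-\ell)^\ell}{L\cdot L^\ell}\ge\frac{e^{-2\ell^2/L}}L\ge\frac1{d^2L^3}.$$
Since $\mathrm{TV}(e_1,q)\ge1/2$, we obtain $\mathbb ET\ge B\ge1/(6d^2L^4)=\frac16\sqrt{d/M}$.

*Case 2: $\alpha<0$ or $\beta>\ell$.* We find a set $\mathcal J$ of uniformly distributed targets with $M\le|\mathcal J|\le4M$ and total weight at least $1/3$.

If $\alpha<0$, take the targets of the short users. If $\beta>\ell$, take the last target of every short and medium user, and the last $\lceil L/\ell\rceil\le\ell$ targets of every long user. By (6), this set has weight at least $1-1/e$.

Apply Jensen's inequality twice, first to remove the independent centered terms outside $\mathcal J$, and then to average the weights over all permutations of $\mathcal J$. This gives
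$$V\ge\tfrac13\,\mathbb E\|\hat q_{\mathcal J}-q\|,$$
where $\hat q_{\mathcal J}$ is the unweighted empirical distribution on $\mathcal J$. By [5, Theorem 1],
$$\mathbb E|\mathrm{Bin}(k,p)-kp|\ge\sqrt{kp(1-p)/2}\qquad\text{for }k\ge2,\ p\in[1/k,1-1/k].$$
Taking $k=|\mathcal J|$ and $p=1/d$ yields
$$V\ge\frac16\sqrt{\frac{d-1}{2|\mathcal J|}}\ge\frac1{24}\sqrt{\frac dM}.$$
Finally, $\mathbb ET\ge V/3$ by Proposition 5. ∎

## Appendix D: Proof of Theorem 4

Fix $w$, and write $\Delta=\Delta_{r(w)}$ and $\xi=V+\sigma\sqrt t+at$. Note that $t\ge1$ and $B\le\Delta$. We first show that, with probability at least $1-5e^{-t}$,
$$T\le\Gamma_w+19\Delta\qquad\text{and}\qquad\Gamma_w\le C(\Delta+\xi).\tag{7}$$

**Expectations.** Write $G=G(D)$ and $H=H(D)$, and let $\varepsilon_u$ be independent uniform signs. Symmetrization gives
$$V/2\le\mathbb E\Big\|\sum_u\varepsilon_uD_u\Big\|\le2V.$$
By Khintchine's inequality in each coordinate, the middle quantity lies between $\mathbb EG/\sqrt2$ and $\mathbb EG$. Thus $V\le2\mathbb EG$ and $\mathbb EG\le3V$.

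The square is $2a$-Lipschitz on $[-a,a]$. Symmetrization and the contraction principle [15] therefore give
$$\sigma^2\le\mathbb EH\le\sigma^2+2\mathbb E\max_A\sum_u\varepsilon_uD_u(A)^2\le\sigma^2+4a\,\mathbb E\Big\|\sum_u\varepsilon_uD_u\Big\|\le\sigma^2+8aV.$$

**Concentration.** A nonnegative function $Z$ of independent variables is *self-bounding* if there are functions $Z_u$, not depending on variable $u$, such that $0\le Z-Z_u\le1$ and $\sum_u(Z-Z_u)\le Z$. By [15, Theorem 6.12], its upper and lower deviations of size $x$ have probabilities at most $\exp(-x^2/(2\mathbb EZ+2x/3))$ and $\exp(-x^2/(2\mathbb EZ))$. So with probability at least $1-2e^{-t}$,
$$\mathbb EZ\le2Z+2t\qquad\text{and}\qquad Z\le2\mathbb EZ+2t.\tag{8}$$

Both $G/a$ and $H/a^2$ are self-bounding, with $Z_u$ obtained by omitting user $u$. For $G$, use $\|D_u\|\le a$ and apply
$$\sqrt Q-\sqrt{Q-x^2}\le\min\{|x|,x^2/\sqrt Q\}$$
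in each coordinate. For $H$, the decrease is at most $D_u(A^*)^2\le a^2$, where $A^*$ attains the maximum, and these bounds sum to $H$.

Combine (8) for both variables with Proposition 5(3). With probability at least $1-5e^{-t}$, we have $\|S\|\le4\xi$ and
$$\|S\|\le4\mathbb EG+\sqrt{2t\,\mathbb EH}+4at\le8F(D)+14at,\tag{9}$$
$$F(D)\le6V+2at+\sqrt{t(2\sigma^2+16aV+2a^2t)}\le C\xi.\tag{10}$$

**Observable Residuals.** We have
$$\hat D_u-D_u=(\mathbb EX_u-a_uq)+a_u(q-\hat p).$$
The first term has total mass zero and norm at most $a_u\Delta$. Since $\sum_ua_u=1$ and $\sum_ua_u^2\le a$, the array of first terms has $G\le\Delta$ and $H\le a\Delta^2$. The array of second terms has $G\le\sqrt a\,T$ and $H\le aT^2$. Because $F$ is a seminorm,
$$|F(\hat D)-F(D)|\le\Delta+\sqrt{at}\,(\Delta+2T).\tag{11}$$

If $at\ge1/1024$, then $T\le1\le\Gamma_w$. Otherwise, (9) and (11) give
$$T\le\Delta+\|S\|\le9\Delta+8F(\hat D)+\frac{\Delta+2T}4+14at.$$
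Rearranging proves the first inequality of (7). For the second, combine (10) and (11) with $T\le\Delta+4\xi$, using $\sqrt{at}\,x\le at+x$ for $0\le x\le3$.

**Selection.** By a union bound, (7) holds for all members of $\mathcal W$ with probability at least $1-\eta$. Work on this event and fix $w$.

If $r(v)\le r(w)$, then $\mathrm{TV}(\hat p_w,\hat p_v)\le\Gamma_w+\Gamma_v+38\Delta$. Hence
$$\mathrm{crit}(\hat w)\le\mathrm{crit}(w)\le2\Gamma_w+38\Delta.$$
If $r(\hat w)\le r(w)$, then $T_{\hat w}\le\mathrm{crit}(\hat w)+19\Delta$. Otherwise $w$ appears in the maximum defining $\mathrm{crit}(\hat w)$, so $T_{\hat w}\le\mathrm{crit}(\hat w)+\Gamma_w+T_w$. In both cases $T_{\hat w}\le4\Gamma_w+57\Delta$, which proves (1).

**Dyadic Family.** Given $r$, take $J=\lfloor\log_2r\rfloor$ and $g_i=2^{\lfloor\log_2\nu(2^i)\rfloor}$. This sequence is admissible because $\nu(1)=1$ and $\nu(\ell)\le\nu(2\ell)\le2\nu(\ell)$. With $\ell_u=\min(L_u,2^J)$,
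$$\tfrac14\,\nu(\min(L_u,r))\le g_{\lfloor\log_2\ell_u\rfloor}\le\nu(\ell_u).$$
Therefore $a_u\le4\nu(\ell_u)/N_r\le4\nu(r)/N_r$, and (3) gives $K\ge N_r/8$. Proposition 5(2) now turns (1) into (2).

The last two terms of (2) are each at most $\sqrt{d/N_r}$ when $d\ge t$ and $dN_r\ge t^2\nu(r)^2$. The stated size conditions imply this, because $\nu(r)\le L$ and $N_r\ge m$, while $N_r=m\nu(r)$ for equal lengths. ∎

**Necessity of an Additive Term.** Take $\mathcal W=\{\mathrm{LT},\mathrm{MT}\}$, equal lengths, and items $\{0,1\}$. Suppose $\theta=\ln(1/(4\eta))/(2m)$ lies in $(0,1/2]$. In one population, all targets are independent with law $q=\mathrm{Bernoulli}(\theta)$. A second population differs only in that every last target is $0$ and $q=e_0$.

Without $a_wt$, the right side of (1) tends to zero as $L\to\infty$ for the first population, and equals zero for the second. The second data law is the first conditioned on an event of probability $(1-\theta)^m\ge4\eta$. Suppose a procedure has error below $\theta/2$ with probability at least $1/2$ on the second population. It then has error above $\theta/2$ with probability at least $2\eta$ on the first. So no procedure satisfies (1) with its last term removed.

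## Ethical Considerations

Weighting by effective length can give active users more influence, and matching future popularity does not ensure fair exposure of items. Both effects should be examined before deployment.
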